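# Overheard Feedback over a Fully Loaded Second Hop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether two sources can gain by overhearing their relays when the first hop is noisy and the noiseless second hop has no rate to spare. For a shared relay and a common destination, we show that they can whenever perfect output feedback would increase the sum capacity. This holds for every finite-alphabet first hop with a full-support optimal product input, and for the Gaussian first hop at every SNR. With equal powers, and one source overhearing at least half of the relay's bits, the whole Gaussian feedback gain is recovered as the SNR grows. For separate relays and destinations, with a symmetric Gaussian first hop of power $P$ and cross gain $a\ge1$, such a gain exists exactly when $1<a^2<1+P$. It disappears if each source overhears only its own relay.

## I. Introduction

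Gaarder and Wolf [1] discovered that feedback can enlarge the capacity region of a multiple-access channel (MAC). Cover and Leung [2] gave a general coding scheme, and Ozarow [3] determined the two-user Gaussian capacity region. Feedback also helps in interference channels [4], [5].

These works give feedback its own links. Chen, Özgür and Diggavi [6] observed that in a two-hop network the sources can instead overhear what the relays send onward. In their linear deterministic model, forwarding and feedback sometimes compete for the relay signal and sometimes do not. In one of their examples, overhearing raises the sum rate from 4 to 6 bits although the second hop carries only 6 bits. We call such a gain *free*.

Our goal is to understand whether free gains survive noise. There is a clear obstacle. On a fully loaded second hop, the relay signal must be essentially a function of the messages, so it cannot describe a noisy observation. The relay could decode both messages before transmitting, but then it has no uncertainty left for the sources to resolve.

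We study two networks. In the first, the sources share one relay and one destination, so the first hop is a MAC. The second is the network of [6] with a symmetric Gaussian first hop in strong interference.

Our main contribution is that, for a shared relay, noise does not remove the free gain. Under a full-support condition, a free gain exists exactly when perfect feedback gives a gain. The proof makes the MAC imitate a noiseless binary adder without losing any mutual information, and it needs no algebraic structure in the channel. For two relays, we determine the cross gains $a\ge1$ at which a free gain exists, and we show that it needs cross-link overhearing.

The closest results on noisy channels concern rate-limited feedback [7], [8]. They can be applied here by reserving part of the second hop for feedback, but then the sum rate stays below the second-hop rate. Kosut, Effros and Langberg [9] showed that an independent copy of the channel output suffices for the Cover–Leung region. That copy is still noisy and still has its own link.

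We use several known ideas. Computing a sum with a common linear code goes back to Körner and Marton [10], and its Gaussian rate is due to [11], [12]. Lattices can also hide the summands from the relay [13]. Soft covering [14] is a standard secrecy tool, including for MACs [15]. Our outer bounds use causal versions of an inequality of Liu and Özgür [16] and of the wringing method [17], together with the dependence-balance idea of [18].

Section II describes the model and Section III states the results. Section IV sketches the schemes, Section V proves the outer bounds, and Section VI concludes. The achievability proofs are in the appendix.

## II. System model

Logarithms are to base 2, and $\mathsf C(x)=\frac12\log(1+x)$. Sources S1 and S2 hold independent uniform messages $W_1,W_2$ of rates $R_1,R_2$, and they transmit $X_1[t],X_2[t]$ for $t=1,\dots,N$. A symbol without its user index denotes the pair, as in $W=(W_1,W_2)$.

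Each relay has a noiseless link of rate $f$ to its destination. After slot $t$ it sends $\lfloor ft\rfloor-\lfloor f(t-1)\rfloor$ bits, computed from its observations so far. A source *overhears a fraction $\theta$* of this link if it receives the $\ell$-th bit whenever $\lfloor\theta\ell\rfloor>\lfloor\theta(\ell-1)\rfloor$. This corresponds to hearing the upper signal levels in [6]. The input $X_i[t]$ is a function of $W_i$ and the bits overheard before slot $t$. The sum capacity is the supremum of $R_1+R_2$ achievable with vanishing average error probability.

*Shared relay.* One relay observes the output $Y$ of a memoryless MAC $p(y|x_1,x_2)$, and one destination wants both messages. The MAC either has finite alphabets or is Gaussian:
$$Y=X_1+X_2+Z,\qquad Z\sim\mathcal N(0,1),\qquad \textstyle\sum_t\mathbb E X_i[t]^2\le NP_i .$$
Let $C_0$ and $C_{\rm coop}$ be the maxima of $I(X;Y)$ over product inputs and over all joint inputs, subject to any power constraints. Thus $C_0$ is the first-hop sum capacity without feedback. Let $C_{\rm FB}$ be the first-hop sum capacity when both sources have perfect output feedback.

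*Two relays.* Relay R$i$ observes
$$Y_i=X_i+aX_j+Z_i,\qquad \{i,j\}=\{1,2\},\quad a\ge1,$$
and sends $T_i[t]$ to a destination that wants only $W_i$. Both sources have power $P>0$. The standard Gaussian noises are i.i.d. over time, and $Z_1,Z_2$ may be correlated. The first-hop sum capacity without feedback is [19]
$$C_0=\min\{\mathsf C((1+a^2)P),\ 2\mathsf C(P)\}.$$

The total second-hop rate is $f$ for a shared relay and $2f$ for two relays. We call a rate $R$ *free* if the sum capacity equals $R$ when the total second-hop rate is $R$. Let $C_{\rm free}$ be the supremum of the free rates. Decoding and forwarding gives $C_{\rm free}\ge C_0$.

## III. Main results

**Theorem 1 (Shared relay).** *Suppose that S1 overhears a fraction $\theta>0$ of the relay's bits. S2 need not overhear anything.*

*(a) If $C_{\rm coop}>C_0$ and some product input attaining $C_0$ has $I(X_1;X_2|Y)>0$, then $C_{\rm free}>C_0$. In particular, $C_{\rm free}>C_0$ for the Gaussian MAC with any $P_1,P_2>0$.*

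*(b) If the alphabets are finite and $C_0$ is attained by a product input of full support, the following are equivalent:*

1. *$C_{\rm free}>C_0$;*
2. *$C_{\rm FB}>C_0$;*
3. *$C_{\rm coop}>C_0$, and $p(y|x_1,x_2)$ is not of the form $g_1(x_1,y)g_2(x_2,y)$.*

The equivalence of the last two conditions also follows from the methods of [2], [18]. The new statement is that they imply the first. The gain in the proof may be very small, but for the Gaussian channel we can say more.

**Theorem 2 (Gaussian shared relay).** *If $P_1=P_2=P>3/2$ and S1 overhears a fraction $\theta\ge1/2$, then*
$$C_{\rm free}\ge\log\bigl(\sqrt{4P+3}-1\bigr).\tag{1}$$
*Consequently $C_{\rm FB}-C_{\rm free}=O(P^{-1/2})$ as $P\to\infty$.*

*Remark 1.* The Gaussian Cover–Leung scheme, with perfect feedback, has sum rate $\log(\sqrt{4P+4}-1)$. The free rate (1) is that expression at power $P-1/4$. At $P=10$, the no-feedback capacity, the rate (1), the Cover–Leung rate and Ozarow's capacity are 2.196, 2.474, 2.494 and 2.569 bits.

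**Theorem 3 (Two relays, $a\ge1$).**

*(a) If $1<a^2<1+P$ and each source overhears a positive fraction of the other user's relay, then $C_{\rm free}>C_0$.*

*(b) If $a=1$ or $a^2\ge1+P$, then $C_{\rm free}=C_0$, even if both sources overhear everything.*

*(c) If each source overhears only its own relay, then $C_{\rm free}=C_0$ for every $a\ge1$.*

*Remark 2.* At high SNR, the range in (a) corresponds to $1<\alpha<2$ in the notation of [6], where the deterministic model shows no feedback gain. For $a=1$ and $Z_1=Z_2$, both relays observe exactly what the shared relay observes. Theorems 1 and 3 then give opposite answers. The difference is that a common destination can use the XOR of two message bits.

Theorems 1 and 2 rest on the following bound. The variables $U$ and $Q_i$ may be discrete or vector-valued.

**Theorem 4 (Inner bound, shared relay).** *Fix a law $p(u)\prod_{i=1}^2p(q_i,v_i,x_i|u)$ that meets any power constraints, with $V_1,V_2$ in a finite prime field $\mathbb F$. Put $V_\oplus=V_1+V_2$ and*
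$$\kappa=H(V_1,V_2|Y,U,Q)-2H(V_\oplus|Y,U,Q).$$
*Let $0<r\le\min\{\kappa,I(U;Y)\}$ and $R=I(X;Y|U)+r$. If S1 overhears a fraction $\theta>r/R$, then $C_{\rm free}\ge R$.*

Our schemes still work when all message rates and $f$ are scaled down by a common factor. Each gain above therefore determines the exact sum capacity on an interval of second-hop rates extending beyond $C_0$.

## IV. Sketches of the achievability proof

This section explains the schemes informally. Full proofs are in the appendix.

### A. Forwarding an XOR

Consider the noiseless adder $Y=X_1+X_2$ with binary inputs, for which $C_0=1.5$. The scheme of [1] can be run by overhearing.

*Phase 1:* Each source sends $n$ uncoded bits.

*Phase 2:* The relay forwards the $n$ XORs. Each source overhears them and learns the other's bits.

*Phase 3:* In about $n/2$ positions the XOR is 1, and the relay cannot distinguish $(0,1)$ from $(1,0)$. The sources jointly send these missing bits at rate $\log3$.

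*Phase 4:* The relay forwards the $n$ bits of S2.

The relay has sent $2n$ bits for $2n$ message bits, and the sum rate is $2/(1+1/(2\log3))\approx1.52$. The scheme works because the relay knows a noise-free function that reveals each message to the other source, while the relay itself remains uncertain.

### B. Making a noisy channel imitate the adder

For independent inputs,
$$I(X_1;X_2|Y)=I(X;Y)-I(X_1;Y)-I(X_2;Y).\tag{2}$$
When this is positive, we can choose rates $\rho_i>I(X_i;Y)$ with $\rho_1+\rho_2<I(X;Y)$. A random codebook of rate $\rho_i$ is undetectable while the other source sends i.i.d. symbols. When both sources use their codebooks together, the relay can detect it.

Divide a block into two halves. Source $i$ uses its codebook in the half selected by a private bit $V_i$, and sends fresh i.i.d. symbols in the other half. If $V_1=V_2$, the relay detects the coincidence. Otherwise both halves look i.i.d., and it cannot distinguish $(0,1)$ from $(1,0)$. This is the behavior of the adder.

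Fixed codebooks would waste rate. We therefore make the codebook itself a message-bearing variable $Q_i$, and we let the remaining randomness carry message bits as well. The inputs are then exactly i.i.d., and no mutual information is lost.

### C. Using cross-link overhearing when $1<a^2<1+P$

The sources alternate a small power imbalance. In each phase one relay can then decode at a sum rate above $C_0$, while the other falls short. The successful relay forwards its own user's message, and the other source overhears part of it. The sources later send the missing bits coherently, at a rate above $C_0$. The gain is of first order in the imbalance, and the loss is of second order.

## V. Proof of the outer bounds

### A. Shared relay

Sources with perfect feedback can compute everything the relay sends. Hence $C_{\rm free}\le C_{\rm FB}$, and condition 1 of Theorem 1(b) implies condition 2. With perfect feedback, Fano's inequality gives
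$$N(R_1+R_2)-o(N)\le\sum_t I(X[t];Y[t]\mid Y^{t-1}),\tag{3}$$
so $C_{\rm FB}\le C_{\rm coop}$.

If the channel factors as $g_1g_2$, then for each $y^{t-1}$ the probability $p(w_1,w_2,y^{t-1})$ is a function of $w_1$ times a function of $w_2$. The inputs at time $t$ are then independent given $Y^{t-1}$, and each term of (3) is at most $C_0$. Thus condition 2 implies condition 3.

### B. Two relays with $a^2\ge1+P$

For the rest of this section, suppose that $2f$ is free. Take codes with vanishing error probability and $R_1+R_2\to2f$. Fano's inequality gives
$$NR_i-o(N)\le I(W_i;T_i^N)\le Nf-H(T_i^N|W_i).$$
Therefore $R_i\to f$, and
$$H(T_1^N|W_1)+H(T_2^N|W_2)=o(N).\tag{4}$$

Since $T_1^N$ is a function of $Y_1^N$, we have
$$\begin{aligned}
NR_1-o(N)&\le I(W_1;Y_1^N,T_2^N|W_2)\\
&\le\sum_tI(W_1;Y_1[t]\mid W_2,Y_1^{t-1},T_2^{t-1})+H(T_2^N|W_2)\\
&\le N\mathsf C(P)+o(N).
\end{aligned}$$
The second line is the chain rule. The third uses (4), the power constraint, and the fact that the conditioning determines $X_2[t]$. This is the Gaussian counterpart of the rate-splitting bound in [6]. For every $a$ it gives
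$$2f\le2\mathsf C(P).\tag{5}$$
The right side equals $C_0$ when $a^2\ge1+P$.

### C. Two relays with $a=1$, or with own-relay overhearing

Fix $\delta\in(0,1)$ and define auxiliary observations
$$\bar Y_i[t]=X_i[t]+aX_j[t]+\sqrt{1-\delta}\,\bar Z_i[t].$$
The $\bar Z_i[t]$ are i.i.d. standard Gaussians, independent of all variables in the network. Put $C_\delta=\mathsf C\bigl((1+a^2)P/(1-\delta)\bigr)$. We use Claims 1 and 2 below.

*The case $a=1$.* Here $\bar Y_1^N$ and $\bar Y_2^N$ have the same conditional law given $(W,T^N)$. Applying Claim 1 to both relays gives
$$\sum_tH(T[t]\mid T^{t-1},\bar Y_1^t)=o(N).$$
By (4), Claim 2 applies with $M_i=W_i$ and $L_i=T_i$. Hence
$$2Nf-o(N)\le I(W;T^N)\le NC_\delta+o(N).$$
Letting $\delta\to0$ completes the proof of Theorem 3(b).

*Own-relay overhearing.* Now $X_i^N$ is a function of $M_i=(W_i,T_i^N)$. By (4), $I(M_1;M_2)=o(N)$. Claim 1 and Fano's inequality give $H(M_i|\bar Y_i^N)=o(N)$.

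From $M_1$ and $\bar Y_1^N$ we can form $aX_1^N+(\bar Y_1^N-X_1^N)/a$. Since $a\ge1$, adding independent Gaussian noise gives this sequence the same conditional law as $\bar Y_2^N$ given $M$. It follows that $H(M_2|M_1,\bar Y_1^N)=o(N)$. Claim 2 with constant $L_i$ yields
$$2Nf-o(N)\le H(M)\le I(M;\bar Y_1^N)+o(N)\le NC_\delta+o(N).$$
Letting $\delta\to0$ and using (5) proves Theorem 3(c).

**Claim 1.** *For $i=1,2$,*
$$\sum_tH(T_i[t]\mid T_i^{t-1},\bar Y_i^t)\le\frac1\delta H(T^N|W)=o(N).$$

*Proof.* We adapt the proof of [16, Lemma 4]. Let $Z,Z'$ be independent standard Gaussian vectors. Borell's reverse hypercontractive inequality, in the form [16, (51)–(53)], states that for $\mu\in\mathbb R^N$ and measurable $\mathcal A\subseteq\mathbb R^N$,
$$\mathbb E\log\Pr\bigl(\mu+\sqrt{1-\delta}Z+\sqrt\delta Z'\in\mathcal A\bigm|Z\bigr)\ge\frac1\delta\log\Pr(\mu+Z\in\mathcal A).\tag{6}$$

Let $\mathcal A_i(\tau_i)$ be the set of received sequences on which R$i$ outputs the string $\tau_i$. Define
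$$\Lambda(\tau_i|y^N)=\Pr\bigl(y^N+\sqrt\delta Z'\in\mathcal A_i(\tau_i)\bigr).$$
The values $W=w$ and $T^N=\tau$ determine both inputs, and hence the noiseless part $\mu_i(w,\tau)$ of $Y_i^N$. Therefore
$$\Pr(T^N=\tau\mid W=w)\le\Pr\bigl(\mu_i(w,\tau)+Z\in\mathcal A_i(\tau_i)\bigr).$$
Apply (6) for each $(w,\tau)$ and average, to obtain
$$-\mathbb E\log\Lambda(T_i^N|\bar Y_i^N)\le\frac1\delta H(T^N|W).$$

The relay is causal, so $\Lambda$ is a product of conditional probability mass functions $\Lambda_t(\tau_i[t]\mid\tau_i^{t-1},y^t)$. The expected value of $-\log\Lambda_t$ is at least $H(T_i[t]\mid T_i^{t-1},\bar Y_i^t)$. Summing over $t$ and using (4) proves the claim. ∎

**Claim 2.** *Let $M_i$ and $L_i^N$ be functions of $(W,T^N)$. Suppose that $X_i[t]$ is a function of $(M_i,L^{t-1})$, and that*
$$\Delta:=I(M_1;M_2)+H(L_1^N|M_1)+H(L_2^N|M_2)=o(N).$$
*Then*
$$I(M;L^N,\bar Y_1^N)\le NC_\delta+\sum_tH(L[t]\mid L^{t-1},\bar Y_1^t)+o(N).$$

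*Proof.* Write $\bar Y_1[t]=B_1[t]+B_2[t]$. Here $B_1$ is $X_1$ plus noise and $B_2$ is $aX_2$ plus noise, the two noises being independent with variance $(1-\delta)/2$ each.

Fix $\eta\in(0,1)$. Independently at each time, let $G[t]=B[t]$ with probability $\eta$, and let $G[t]$ be an erasure otherwise. This random revealing is the pinning device of [20]. Put $K_t=(L^{t-1},G^{t-1})$.

We first track $I(M_1;M_2|K_t)$. Given $K_t$, each $B_i[t]$ is a function of $M_i$ and its own independent noise. The chain rule therefore gives
$$I(M_1;M_2|K_t,G[t])\le I(M_1;M_2|K_t)-\eta I(B_1[t];B_2[t]|K_t).$$
Conditioning further on $L_i[t]$ raises the left side by at most $H(L_i[t]\mid M_i,L_i^{t-1})$. Summing over $t$ and using nonnegativity, we get
$$\eta\sum_tI(B_1[t];B_2[t]|K_t)\le\Delta.\tag{7}$$

Next, include $G^N$ among the observations and expand in the order $\bar Y_1[t],G[t],L[t]$:
$$\begin{aligned}
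I(M;L^N,\bar Y_1^N)\le{}&\sum_th(\bar Y_1[t]|K_t)-\frac N2\log2\pi e(1-\delta)\\
&+2\eta N\,\mathsf C\Bigl(\frac{2a^2P}{1-\delta}\Bigr)+\sum_tH(L[t]\mid L^{t-1},\bar Y_1^t).
\end{aligned}\tag{8}$$
The first line uses the fact that $(M,K_t)$ determines $X[t]$. The term in $\eta$ follows from the power constraints and
$$I(M;G[t]\mid K_t,\bar Y_1^t)\le\eta I(M;B[t]\mid K_t,\bar Y_1^{t-1}).$$

It remains to bound the first sum in (8). Let $\nu$ be the law of $\bar Y_1[t]-\mathbb E[\bar Y_1[t]|K_t]$, averaged over $t$. Define $\tilde\nu$ in the same way after redrawing $B_1[t]$ and $B_2[t]$ independently from their conditional laws given $K_t$. By (7) and Pinsker's inequality, $\|\nu-\tilde\nu\|_1\to0$. With $v=(1+a^2)P+1-\delta$, the second moment of $\tilde\nu$ is at most $v$, and that of $\nu$ is at most $2v$.

Let $\phi_v$ be the $\mathcal N(0,v)$ density, and put
$$\psi(y)=-\log\bigl[(1-\eta)\phi_v(y)+\tfrac\eta2e^{-|y|}\bigr].$$
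Since $|\psi(y)|$ grows at most linearly, the Cauchy–Schwarz inequality gives $\int\psi\,d(\nu-\tilde\nu)\to0$. Entropy is at most cross-entropy, so
$$\frac1N\sum_th(\bar Y_1[t]|K_t)\le\int\psi\,d\tilde\nu+o(1)\le\frac12\log2\pi ev-\log(1-\eta)+o(1).$$
Substitute this into (8), let $N\to\infty$, and then let $\eta\to0$. ∎

## VI. Conclusions

We have shown that overheard feedback can increase the sum capacity of a noisy two-hop network even when the second hop is full. For a shared relay with a Gaussian first hop, or with a finite first hop that has a full-support optimal product input, this happens whenever perfect feedback helps. For two relays in symmetric strong Gaussian interference, it happens exactly when $1<a^2<1+P$, and it needs cross-link overhearing. We have not determined the exact value of $C_{\rm free}$ when it exceeds $C_0$, and we have not treated $a<1$.

## VII. Appendix – Achievability proof details

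We use three standard facts about i.i.d. sequences. They rest on the weak law of large numbers for information densities, so they also apply to vector-valued variables when the mutual informations are finite.

- *Decoding.* Suppose that a decoder knows $(A^n,Y^n)$ and seeks $B^n$ among $2^{n\rho}$ candidates. Suppose that, given $A^n$, each false candidate has law $\prod p(b|a)$ and is independent of $Y^n$. If $\rho<I(B;Y|A)$, the error probability can be made to vanish.
- *Soft covering* [14]. Let $Q$ be a list of $\lceil2^{k\rho}\rceil$ independent i.i.d. input words, and transmit a uniformly chosen entry. If $\rho$ exceeds the mutual information between input and output, the law of $(Q,Y^k)$ is within total variation $o(1)$ of $p_Q\times p_Y^k$.
- *Linear hashing* [21]. Let $V$ take values in $\mathbb F$. Let $\mathbf H$ be a uniform $\ell\times k$ matrix whose rate $(\ell/k)\log|\mathbb F|$ tends to $\rho$. If $\rho>H(V|A)$, then $V^k$ can be recovered from $(A^k,\mathbf HV^k)$ with vanishing error. If $\rho<H(V|A)$, then $\mathbf HV^k$ is within total variation $o(1)$ of being uniform and independent of $A^k$. Both statements hold on average over $\mathbf H$.

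### A. Proof of Theorem 4

**Step 1: Uniform auxiliary variables.** Suppose first that each $V_i$ is uniform on a finite vector space over $\mathbb F$ and independent of $(U,Q_i)$. Let
$$0<r'<\min\{I(U;Y),\ I(V_\oplus;Y|U,Q)\},\tag{9}$$
$$R'=I(X;Y|U)-I(V;Y|U,Q)+2r'.\tag{10}$$
We show that $R'$ is free if $r'<\theta R'$. The block-Markov structure follows [2].

In each block of $n$ slots, source $i$ has three fresh messages $m_i^Q,m_i^V,m_i^X$. The messages $m_1^V$ and $m_2^V$ are vectors over $\mathbb F$ of rate $r'$. The rates of $m_1^Q,m_2^Q,m_1^X,m_2^X$ are, in this order, just below
$$I(Q_1;Y|U),\quad I(Q_2;Y|U,Q_1),\quad I(X_1;Y|U,Q,V),\quad I(X_2;Y|U,Q,V,X_1).$$
A message is omitted if its mutual information is zero. By the chain rule, the total rate can be made arbitrarily close to $R'$.

The cooperative index $m^U$ in block $b$ is the message $m_2^V$ of block $b-2$. Generate the following codewords independently for each block:

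- $u^n(m^U)$ from $p(u)$;
- $q_i^n(m^U,m_i^Q)$ from $p(q_i|u)$;
- $v_i^n=\mathbf Mm_i^V+d_i$, with one uniform matrix $\mathbf M$ and independent uniform vectors $d_1,d_2$;
- $x_i^n(m^U,m_i^Q,m_i^V,m_i^X)$ from $p(x_i|u,q_i,v_i)$.

The messages of block $b$ pass through four phases.

*Phase 1 (block $b$):* The sources transmit. The relay decodes $m^U$, $m_1^Q$, $m_2^Q$ and $m_1^V+m_2^V$, in this order. The first three steps succeed by the decoding fact and the conditional independence of the users given $U$.

For the fourth step, a false candidate $m$ has codeword $v_1^n+v_2^n+\mathbf M(m-m_1^V-m_2^V)$. The vectors $d_i$ make $\mathbf M$ independent of the transmitted sequences. This codeword is therefore uniform and independent of $(U^n,Q^n,Y^n)$, and (9) suffices.

*Phase 2 (block $b+1$):* The relay forwards $m_1^V+m_2^V$ in positions overheard by S1. There are enough of them because $r'<\theta R'$. S1 subtracts its own message and learns $m_2^V$.

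*Phase 3 (block $b+2$):* Both sources use $m_2^V$ as the cooperative index. After decoding it, the relay knows both sequences $v_i^n$ of block $b$. It then decodes $m_1^X$ and $m_2^X$ from its stored observation, again by the decoding fact.

*Phase 4 (block $b+3$):* The relay forwards $m_1^Q,m_2^Q,m_2^V,m_1^X,m_2^X$ in the remaining positions. The destination can now recover all six messages.

The load on the second hop equals the total message rate. Use a fixed large number of blocks, with constant messages at the two ends. A union bound shows that the error probability vanishes as $n\to\infty$.

In the Gaussian case, replace each codeword whose average power exceeds $P_i+\epsilon$ by zero. This adds a vanishing error probability. Appending a fraction $O(\epsilon)$ of silent slots then meets the power constraints. Hence sum rates arbitrarily close to $R'$ are achievable with $f=R'$.

**Step 2: General auxiliary variables.** Put $A=(Y,U,Q)$ and $h_0=H(V_\oplus|A)$. Then
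$$h_0+r\le h_0+\kappa=H(V_1|V_\oplus,A).\tag{11}$$
Fix a small $\epsilon>0$ and take $k$ i.i.d. copies of all variables. By linear hashing and (11), there are matrices $\mathbf H$ and $\mathbf H'$, with rates tending to $h_0+\epsilon$ and $r-2\epsilon$, such that:

(i) $V_\oplus^k$ can be recovered from $(A^k,\mathbf HV_\oplus^k)$ with error probability $o(1)$;

(ii) $(\mathbf HV_1^k,\mathbf H'V_1^k)$ is within total variation $o(1)$ of being uniform and independent of $(V_\oplus^k,A^k)$.

Since $V_2^k=V_\oplus^k-V_1^k$, property (ii) also holds for user 2.

Set $U'=U^k$ and $Q_i'=(Q_i^k,\mathbf HV_i^k)$. Use a maximal coupling given $(U',Q_i')$, with independent randomness for each user. By (ii), it produces a variable $V_i'$ that is exactly uniform, independent of $(U',Q_i')$, and equal to $\mathbf H'V_i^k$ with probability $1-o(1)$. The users remain independent given $U'$, and the input law is unchanged.

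The logarithm of the alphabet size of $V_i'$ is $k(r-2\epsilon)+o(k)$. The variable $Q'$ determines $\mathbf HV_\oplus^k$, so (i) and Fano's inequality give
$$I(V'_\oplus;Y^k|U',Q')\ge k(r-2\epsilon)-o(k).$$
Also, $(Y^k,U',Q')$ is a function of $(A^k,V_\oplus^k,\mathbf HV_1^k)$. By (ii) and continuity of entropy,
$$H(V_1'|Y^k,U',Q')\ge k(r-2\epsilon)-o(k).$$
Since $V'$ is uniform given $(U',Q')$, it follows that
$$I(V';Y^k|U',Q')\le k(r-2\epsilon)+o(k).$$

Apply Step 1 to the $k$-fold channel with $r'=k(r-3\epsilon)$. Condition (9) holds for large $k$, and (10) gives $R'/k\ge R-4\epsilon-o(1)$. Because $r<\theta R$, we have $r'<\theta R'$ for small $\epsilon$ and large $k$. Letting $k\to\infty$ and then $\epsilon\to0$ proves the theorem. ∎

### B. Proof of Theorem 1

Fix a product input $p_1\times p_2$ that attains $C_0$ and has $I(X_1;X_2|Y)>0$. By (2), we can choose
$$\rho_i>I(X_i;Y),\qquad \rho_1+\rho_2<\tau<C_0.$$

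Independently for each user, let $Q_i$ be a list of $\lceil2^{k\rho_i}\rceil$ independent words drawn from $p_i^k$, and let $V_i$ be an independent uniform bit. Number the two halves of a block of length $2k$ by 0 and 1. In half $V_i$, user $i$ sends a uniformly chosen entry of $Q_i$. In the other half it sends a fresh word drawn from $p_i^k$. Averaged over $Q_i$, its input has exactly the law $p_i^{2k}$.

Condition on $V=(0,1)$ or on $V=(1,0)$. In each half, one user sends from its list and the other acts as i.i.d. noise. The two pairs, each consisting of a list and the output of its half, are independent. Apply soft covering to each of the channels $X_i\to Y$. In both cases, the law of $(Q_1,Q_2,Y^{2k})$ is within total variation $o(1)$ of the same measure
$$\Pi=p_{Q_1}\times p_{Q_2}\times p_Y^{2k}.$$
These cases have probability $1/4$ each, so
$$H(V_1,V_2|Y^{2k},Q)\ge H(V_1|V_\oplus,Y^{2k},Q)\ge\tfrac12-o(1).\tag{12}$$

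Now declare that $V_\oplus=0$ if, in either half, some pair of list entries satisfies
$$p(y^k|x_1^k,x_2^k)>2^{k\tau}p_Y^k(y^k).$$
If $V_1=V_2$, the transmitted pair passes this test with probability tending to one, because $\tau<C_0$. Under $\Pi$, Markov's inequality shows that a given pair passes in a given half with probability at most $2^{-k\tau}$. If $V_1\ne V_2$, the probability of a false declaration is therefore at most
$$2\lceil2^{k\rho_1}\rceil\lceil2^{k\rho_2}\rceil2^{-k\tau}+o(1)=o(1).$$
Thus $H(V_\oplus|Y^{2k},Q)\to0$. Together with (12), this lets us fix $k$ so that
$$H(V_1,V_2|Y^{2k},Q)-2H(V_\oplus|Y^{2k},Q)\ge\tfrac14.$$

We apply Theorem 4 to the $2k$-fold channel. With probability $1-\lambda$, let $U$ be a special symbol and use the construction above. With probability $\lambda$, let $U$ be a pair of input words drawn i.i.d. from a law attaining $C_{\rm coop}$. In that case the sources send these words, and $Q_i,V_i$ are constant. Both modes meet any power constraints, and
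$$I(X^{2k};Y^{2k}|U)=2k(1-\lambda)C_0,\qquad I(U;Y^{2k})\ge2k\lambda C_{\rm coop},\qquad \kappa\ge\frac{1-\lambda}4.$$

Take $r=2k\lambda C_{\rm coop}$. For small $\lambda>0$, we have $r\le\kappa$ and $r<2k\theta C_0$. Theorem 4 gives
$$C_{\rm free}\ge(1-\lambda)C_0+\lambda C_{\rm coop}>C_0.$$

For the Gaussian MAC, $C_{\rm coop}=\mathsf C((\sqrt{P_1}+\sqrt{P_2})^2)>C_0$. Independent Gaussian inputs attain $C_0$ and have
$$I(X_1;X_2|Y)=\frac12\log\frac{(1+P_1)(1+P_2)}{1+P_1+P_2}>0.$$
This proves (a).

For (b), Section V-A leaves only the implication from condition 3 to condition 1. If the full-support optimal input had $I(X_1;X_2|Y)=0$, the channel would factor as
$$p(y|x_1,x_2)=p(y)\,\frac{p(x_1|y)}{p_1(x_1)}\,\frac{p(x_2|y)}{p_2(x_2)}.$$
Condition 3 excludes this, so (a) applies. ∎

### C. Proof of Theorem 2

Let $s=\sqrt{4P+3}-3/2$. Then $3/2<s<P$ and $(s+\frac12)^2=1+4P-2s$. Put $X_i=U+\tilde X_i$, where $U\sim\mathcal N(0,P-s)$ and $\tilde X_1,\tilde X_2\sim\mathcal N(0,s)$ are independent. Take $Q_i$ constant. Then
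$$I(X;Y|U)=\mathsf C(2s),\qquad I(U;Y)=\mathsf C(4P-2s)-\mathsf C(2s)=\frac12\log\frac{1+2s}4=:r^*>0.$$

For $\epsilon>0$, let $J_i=\lfloor\tilde X_i/\epsilon\rfloor$. A density supported on a square of side $\epsilon$ has differential entropy at most $2\log\epsilon$. Therefore
$$H(J_1,J_2|Y,U)\ge h(\tilde X|Y,U)-2\log\epsilon=\log(2\pi es)-\mathsf C(2s)-2\log\epsilon.\tag{13}$$

Let $D$ be independent and uniform on $[0,1)$. The variable $\epsilon(J_1+J_2+D)$ differs from $\tilde X_1+\tilde X_2$ by at most $2\epsilon$. The latter sum can be estimated from $(Y,U)$ with mean square error $\sigma^2=2s/(1+2s)$. Hence
$$\begin{aligned}
H(J_1+J_2|Y,U)&=h\bigl(\epsilon(J_1+J_2+D)\mid Y,U\bigr)-\log\epsilon\\
&\le\tfrac12\log\bigl(2\pi e(\sigma+2\epsilon)^2\bigr)-\log\epsilon.
\end{aligned}\tag{14}$$

Let $V_i$ be $J_i$ reduced modulo the prime $|\mathbb F|$. Then $H(V_\oplus|Y,U)\le H(J_1+J_2|Y,U)$. Also $H(J_i|V_i)\to0$ as $|\mathbb F|\to\infty$, because $H(J_i)$ is finite. Choose $\epsilon$ small and then $|\mathbb F|$ large. By (13) and (14), $\kappa$ can be made to exceed any number below
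$$\log s-\mathsf C(2s)-\log\sigma^2=r^*.$$

Every $r\in(0,r^*)$ satisfies $r<\mathsf C(2s)$, and hence $r<R/2$. Theorem 4 therefore applies with $\theta\ge1/2$. It gives
$$C_{\rm free}\ge\mathsf C(2s)+r^*=\log(s+\tfrac12),$$
which is (1). This is twice the computation rate of [11], [12] at power $s$. Finally, Section V-A gives $C_{\rm free}\le C_{\rm FB}\le\mathsf C(4P)$, and $\mathsf C(4P)$ exceeds the right side of (1) by $O(P^{-1/2})$. ∎

### D. Proof of Theorem 3(a)

Here $C_0=\mathsf C((1+a^2)P)<2\mathsf C(P)$. For small $\epsilon>0$, define
$$C_\pm=\mathsf C\bigl((1+a^2)P\pm(a^2-1)\epsilon\bigr),\qquad \rho=C_+-C_-,\qquad C_1=\mathsf C((1+a)^2P).$$
Let $\theta>0$ be the smaller of the two cross-link overheard fractions. Choose $\epsilon$ so small that $C_+/2<\mathsf C(P-\epsilon)$ and $\rho<\theta C_+/2$. We use random Gaussian codebooks, with all message rates multiplied by a common factor just below one. A frame has three phases.

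*Phase 1 ($n$ slots):* S1 and S2 use powers $P+\epsilon$ and $P-\epsilon$, and each sends at rate $C_+/2$. The MAC sum capacity is $C_+$ at R2 and $C_-$ at R1. All four single-user capacities are at least $\mathsf C(P-\epsilon)$, so R2 decodes both messages.

Let $b_2$ be the first $n\rho$ bits of the message of S2. Once R1 knows $b_2$, the remaining sum rate is $C_+-\rho=C_-$, so R1 can decode as well.

*Phase 2 ($n$ slots):* The users exchange roles and send new messages. R1 decodes at once. R2 needs the first $n\rho$ bits $b_1$ of the message of S1.

During the next frame, R$i$ forwards $b_i$ in positions overheard by the other source. Both sources then know $b_1$ and $b_2$.

*Phase 3 ($n\rho/C_1$ slots):* Both sources send the same codeword at power $P$. It carries $b_1\oplus b_2$ from two frames earlier. Each relay receives it at SNR $(1+a)^2P$ and decodes it. R$i$ already knows $b_i$, so it recovers $b_j$ and finishes decoding that earlier frame. It forwards the rest of its own user's messages in the following frame.

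Each source has average power $P$, and each relay forwards every message bit of its user exactly once. The sum rate
$$R(\epsilon)=\frac{2C_+}{2+\rho/C_1}$$
is therefore free. Since $a>1$, we have $C_\pm=C_0\pm\gamma\epsilon+O(\epsilon^2)$ for some $\gamma>0$. It follows that
$$R(\epsilon)=C_0+\gamma\epsilon\Bigl(1-\frac{C_0}{C_1}\Bigr)+O(\epsilon^2).$$
Because $C_1>C_0$, this exceeds $C_0$ for small $\epsilon$. ∎
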